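# The Grid Is Forced: Design-Free Learning with Little RAM

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner with a fixed learning rate never settles on one model. Its steady-state distribution normally depends on both the true coefficients and the mix of features in the data. We ask which learners are free of the second dependence. For generalized linear models with sparse binary features, we require that for each coefficient vector the whole memory have the same unique steady state under all triangular feature distributions. Suppose this state carries some information about the coefficients, but never separates two coefficient vectors with certainty. We prove that the link must then be logistic, and that everything the learner knows lies in an integer vector, which each example either leaves alone or moves by plus or minus its feature vector. No limit on memory is assumed. We then determine the RAM such learners need. For steady-state mean squared error $\delta$ per coefficient on $d\ge2$ bounded coefficients, with $\delta$ small, the minimum is $\frac{d+1}{2}\log_2(1/\delta)\pm O(d)$ bits with randomization and $\Theta(d\log(1/\delta)+1/\delta)$ bits without it.

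## 1 Introduction

Systems that predict ad clicks or filter spam are trained continuously, on traffic whose composition keeps changing. To save RAM in such systems, Sculley, Golovin and Young [12] store the coefficients of a logistic regression on a coarse grid $(\epsilon\mathbb Z)^d$ and apply randomized rounding after each step of stochastic gradient descent (SGD). The grid is treated as a concession, and their analysis bounds the regret that it adds.

With a fixed learning rate, a model trained in this way remains random forever. We would like to know its distribution, for example to put error bars on its coefficients. However, that distribution depends on the *design*, meaning the distribution of the feature vectors. The design is unknown, and even its covariance matrix is much larger than the model.

In this paper, we ask which learners have a steady state that does not depend on the design, and how much RAM they need. We call them *design-free*. The precise definition, in Section 3, concerns the entire memory of a learner with a fixed update rule, on data that follow the model. It ranges over *triangular* designs, a class that includes every design of full support.

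The answer leads back to the objects of [12]. We allow any continuous increasing link and any memory, including real-valued weights, momentum terms and stored examples. We show that a design-free learner of finite precision can learn something only if the link is logistic. It must then keep its knowledge on a uniform grid, and move all active coordinates together by one grid step or not at all (Theorem 4.2). Rounding the coordinates independently fails this test, while a variant with one coin per example passes it.

This structure also determines the memory cost, shown in Table 1. A fixed-point encoding is asymptotically within a factor of two of optimal. For fixed $d$, removing the coins raises the number of bits exponentially.

| Design-free learner | Total bits |
|---|---|
| Fixed-point grid, one coin per example | $d\log_2(1/\delta)+O(d)$ |
| Best randomized learner | $\frac{d+1}{2}\log_2(1/\delta)\pm O(d)$ |
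| Best deterministic learner | $\Theta(d\log(1/\delta)+1/\delta)$ |

Table 1: **RAM for Steady-State Error $\delta$ per Coefficient.** The true coefficients lie in $[-1,1]^d$, with $d\ge2$, and $\delta$ is below an absolute constant.

All of our results are theoretical and concern the steady state. We make no claim about the time needed to reach it.

## 2 Related Work: Steady States of Small Learners

The analysis of [12] was extended to adaptive grids and randomized counters by Golovin *et al.* [9]. These papers bound regret and do not describe the law of the model.

Constant-step SGD has been studied as a Markov chain [7]. For smooth strongly convex objectives, recent work quantifies how close its rescaled steady state is to a Gaussian [13, 14]. In well-specified logistic regression the gradient covariance at the optimum equals the Hessian, so this Gaussian is the same for every nondegenerate design. Such results hold approximately, as the step size tends to zero.

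Exact results come from rating systems, and are the closest earlier work. The Urnings algorithm of Bolsinova *et al.* [4] replaces Elo ratings by integer counts and adds a Metropolis step. Its invariant law is a product of binomials conditioned on their sum. It has a multidimensional extension with integer weights [3], and Brinkhuis and Maris [6] pursued the same goal earlier. The detailed-balance idea in Proposition 4.1 belongs to this line of work. Our contributions are the converse and the memory bounds, which to our knowledge are new. Derivations of the Rasch model also single out the logistic link [8]. They start from sufficiency or from the invariance of comparisons, whereas here the sufficient statistic is part of the conclusion.

For a single coin, Leighton and Rivest [10] showed that $\Theta(1/\delta)$ states are necessary and sufficient for a randomized machine to reach mean squared error $\delta$. Berg, Ordentlich and Shayevitz [2] matched this with a deterministic machine. Theorem 5.2 shows that design-free learners admit no such derandomization.

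## 3 Preliminaries

Fix integers $2\le k\le d$. A feature vector is a nonzero $x\in\{0,1\}^d$ with $\|x\|_0\le k$, and $e_i$ is the $i$th unit vector. A *link* is a continuous, strictly increasing function $F:\mathbb R\to(0,1)$. Given true coefficients $\beta\in\mathbb R^d$, the label $y\in\{0,1\}$ equals 1 with probability $F(\beta\cdot x)$. We write $\sigma(t)=1/(1+e^{-t})$. Unmarked norms are Euclidean and unmarked logarithms are natural.

A *learner* is a measurable space $S$ of memory states, together with a Markov kernel $K_{x,y}$ on $S$ for each example $(x,y)$. If $S$ is finite, the learner uses $\log_2|S|$ bits. It is *deterministic* if each kernel is given by a map $S\to S$. Independent examples from a design $\rho$ drive the chain
$$P_{\rho,\beta}=\sum_x\rho(x)P_{x,\beta},\qquad P_{x,\beta}=(1-F(\beta\cdot x))K_{x,0}+F(\beta\cdot x)K_{x,1}.$$

A design is *triangular* if the coordinates can be ordered so that, for each $i$, its support contains a vector whose last nonzero coordinate is $i$. We use three properties of learners.

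- A learner is **design-free** if for every $\beta\in\mathbb R^d$ there is a probability measure $\pi_\beta$ that is the unique stationary law of $P_{\rho,\beta}$ for every triangular $\rho$.
- It is **informative** if the laws $\pi_\beta$ are not all equal.
- It has **finite precision** if no two of them are mutually singular.

Finite precision says that a memory dump cannot distinguish two coefficient vectors with certainty. It is automatic for a design-free learner with finite $S$, because the graph of possible transitions does not depend on $\beta$.

Mixing a triangular design with a point mass at $x$ gives another triangular design. Comparing the two, we see that a design-free learner satisfies
$$\pi_\beta P_{x,\beta}=\pi_\beta\quad\text{for all }x,\beta. \tag{1}$$
Thus, once in its steady state, it stays there under any feature sequence fixed in advance.

## 4 The Grid During Training

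### 4.1 Rounding with One Coin

We first show that design-free learners exist. Call $\Omega\subset\mathbb Z^d$ *thick* if $\Omega=\Omega_0+\{-1,0,1\}^d$, where $\Omega_0$ is finite, nonempty and connected by unit steps $\pm e_i$.

**Proposition 4.1.** *Let $F=\sigma$, let $\Omega$ be thick, and let $h$ be positive on $\Omega$ and zero elsewhere. On example $(x,y)$, move from $n\in\Omega$ to $n'=n+(2y-1)x$ with probability $h(n')/(h(n)+h(n'))$, and otherwise stay. This learner is design-free, with $\pi_\beta(n)\propto h(n)e^{\beta\cdot n}$.*

*Proof.* The acceptance rule is Barker's [1]. Detailed balance for each $x$ follows from
$$e^{\beta\cdot n}\sigma(\beta\cdot x)=e^{\beta\cdot(n+x)}\sigma(-\beta\cdot x). \tag{2}$$
For uniqueness, we show that $\Omega$ is connected by the steps $\pm x$ of any triangular design. Neighboring translates of the cube $\{-1,0,1\}^d$ overlap, so it suffices to treat the cube.

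We show by induction that the first $i$ coordinates can be set to zero within the cube, without changing later ones. First clear the preceding $i-1$ coordinates. If coordinate $i$ is nonzero, cancel it with a feature vector whose last nonzero coordinate is $i$. Then clear the preceding coordinates again. □

For example, take $h(n)=e^{-\epsilon\|n\|^2/2}$ on a box, and store the fixed-point model $w=\epsilon n$. Barring overflow, the learner adds $\epsilon(2y-1)x$ to $w$ with probability
$$\sigma\big(-(2y-1)\,w\cdot x-\epsilon\|x\|_0/2\big).$$
This is the rounded SGD of [12] at learning rate $\epsilon$, with three changes. The active coordinates share one coin, the gradient is evaluated halfway along the step, and a step that would overflow is skipped. The steady state is proportional to $\exp(-\|w-\beta\|^2/(2\epsilon))$.

### 4.2 Theoretical Guarantees

Our main result shows that the link, the grid and the shared step in this example are all necessary. The proof is in the Appendix.

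**Theorem 4.2.** *Let $2\le k\le d$ and let $F$ be any link. Suppose that a learner, on any state space, is design-free, informative and of finite precision. Then:*

1. *$F(t)=\sigma(\alpha t+\alpha_0)$ for some $\alpha>0$ and $\alpha_0\in\mathbb R$.*
2. *There is a measurable map $n:S\to\mathbb Z^d$ such that $d\pi_\beta/d\pi_0\propto e^{\alpha\beta\cdot n}$ for every $\beta$.*
3. *From $\pi_0$-almost every state, the update on $(x,y)$ almost surely either leaves $n$ unchanged or adds $(2y-1)x$ to it.*

By part 2, $n$ is a sufficient statistic, so the rest of the memory holds no further information about $\beta$. By part 1, probit regression has no informative design-free learner of finite precision.

**Corollary 4.3.** *Consider logistic SGD with a constant learning rate $\eta\in(0,\epsilon]$, independent unbiased rounding of the coordinates, and clipping to a finite box of $(\epsilon\mathbb Z)^d$ with at least two values per coordinate. This learner is not design-free.*

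*Proof.* Under the uniform design on $e_1,\dots,e_d$, all states communicate. The stationary ratio $\pi_\beta(w+\epsilon e_i)/\pi_\beta(w)$ is proportional to $e^{\beta_i}$. If the learner were design-free, it would therefore be informative, and Theorem 4.2 would apply.

Each step $w\to w\pm\epsilon e_i$ in the box has positive probability both on $x=e_i$ and on $x=e_i+e_j$. The resulting change in $n$ is a multiple of both vectors, and hence is zero. So $n$ is constant, a contradiction. □

### 4.3 The Role of the Assumptions

Finite precision cannot be dropped. Keep infinitely many copies of the learner in Proposition 4.1, and give each example to copy $j\ge1$ with probability $2^{-j}$. Every finite set of copies forms an irreducible chain, so the infinite product law is the unique steady state. By the law of large numbers these products are mutually singular, and part 2 fails.

Nor can we ask for uniqueness under every design that identifies $\beta$, once $d\ge3$. For a learner as in Theorem 4.2, some feature vector $e_i$ changes $n$ with positive probability (Lemma A.3(b)). So for any distinct $j,l\ne i$, the parity of $n_i+n_j+n_l$ is not almost surely constant. This parity is conserved by $e_i+e_j$, $e_j+e_l$, $e_i+e_l$ and the remaining unit vectors. These span $\mathbb R^d$, yet a design on them has more than one stationary law.

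## 5 The Cost in RAM

We now take $F=\sigma$ and $S$ finite. A design-free learner is *$\delta$-accurate* if it has a readout $\hat\beta:S\to\mathbb R^d$ with
$$\mathbf E_{s\sim\pi_\beta}\|\hat\beta(s)-\beta\|^2\le\delta d\qquad\text{for all }\beta\in[-1,1]^d.$$
For $\delta<1$, comparing $\beta=\pm(1,\dots,1)$ shows that such a learner is informative. All implied constants below are absolute.

### 5.1 Theoretical Guarantees

By Lemma A.4, the fixed-point learner of Section 4.1 with range $[-2,2]$ and $\epsilon\le1$ is $16\epsilon$-accurate. This gives the first row of Table 1. Counting the readouts needed to cover $[-1,1]^d$ gives a lower bound of about $\frac d2\log_2(1/\delta)$ bits. The true answer is larger, because Theorem 4.2 requires well-separated readouts to be joined by long paths of states.

**Theorem 5.1 (Randomized Learners).** *For $2\le k\le d$ and $0<\delta\le1/2$, the least number of bits used by a $\delta$-accurate design-free learner is*
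$$\frac{d+1}{2}\log_2\frac1\delta\pm O(d).$$

### 5.2 Removing the Coins

A deterministic design-free learner turns out to have a uniform steady state at $\beta=0$. It can give one grid point more weight than another only by devoting more states to it.

**Theorem 5.2 (Deterministic Learners).** *There is an absolute constant $\delta_0>0$ such that, for $2\le k\le d$ and $0<\delta\le\delta_0$, the least number of bits used by a deterministic $\delta$-accurate design-free learner is*
$$\Theta\Big(d\log\frac1\delta+\frac1\delta\Big).$$

The term $1/\delta$ is paid once for the whole model. Our construction spends it on one large coefficient and measures the others relative to that one. The constructions for both theorems save states by moving very rarely, and are not intended for practical use.

## A Appendix: Proofs

We will need the following special case of Borell's lemma [5, 11].

**Theorem A.1.** *If a log-concave probability density on $\mathbb R^d$ gives mass at least $3/4$ to a ball of radius $r$, then for $\lambda>1$ it gives mass at most $3^{-(\lambda+1)/2}$ to the complement of the concentric ball of radius $\lambda r$.*

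### A.1 The Grid During Training

Throughout this subsection, the learner is design-free and of finite precision.

**Lemma A.2.** *The laws $\pi_\beta$ all have the same null sets.*

*Proof.* Fix $\beta,\beta'$ and a triangular design, and let $P,P'$ be the two chains. Let $\mu$ be the part of $\pi_\beta$ that is absolutely continuous with respect to $\pi_{\beta'}$. By finite precision, $\mu\ne0$.

For every $s$, the measures $P(s,\cdot)$ and $P'(s,\cdot)$ have the same null sets. Hence $\mu P\ll\pi_{\beta'}P'=\pi_{\beta'}$. Also $\mu P\le\pi_\beta P=\pi_\beta$. Together these give $\mu P\le\mu$, and since the masses agree, $\mu P=\mu$. By uniqueness, $\mu$ is a multiple of $\pi_\beta$, so $\pi_\beta\ll\pi_{\beta'}$. □

Write $\pi=\pi_0$ and $L_\beta=d\pi_\beta/d\pi\in(0,\infty)$. Define
$$\nu_{x,y}(ds,ds')=\pi(ds)K_{x,y}(s,ds').$$
Call a measurable function $f$ *$x$-invariant* if $f(s')=f(s)$ almost everywhere for both $\nu_{x,0}$ and $\nu_{x,1}$. By (1), both marginals of $\nu_{x,y}$ are absolutely continuous with respect to $\pi$, so changing $f$ on a $\pi$-null set has no effect.

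**Lemma A.3.** *(a) If $\beta\cdot x=\beta'\cdot x$, then $L_\beta/L_{\beta'}$ is $x$-invariant. (b) A real function that is $x$-invariant for every $x$ in the support of a triangular design is almost surely constant.*

*Proof.* (a) Both laws are stationary for the same kernel $P=P_{x,\beta}$. Let $\mu=(\pi_\beta+\pi_{\beta'})/2$ and $f=d\pi_\beta/d\mu\in(0,2)$. Draw $(s,s')$ from $\mu(ds)P(s,ds')$. Then
$$\mathbf E[f(s)f(s')]=\int Pf\,d\pi_\beta=\int f\,d\pi_\beta=\mathbf E[f(s)^2]=\mathbf E[f(s')^2].$$
Thus $\mathbf E[(f(s)-f(s'))^2]=0$. By Lemma A.2, $f$ is $x$-invariant, and so is $L_\beta/L_{\beta'}=f/(2-f)$.

(b) For such a function $f$, the restriction of $\pi$ to $\{f\le c\}$ is stationary for $P_{\rho,0}$. By uniqueness its mass is 0 or 1, for every $c$. □

**Proof of Theorem 4.2**

*Step 1: The steady states form an exponential family.* Let $\Phi(\beta)$ be the class of $\log L_\beta$ in the vector space of measurable functions modulo almost surely constant ones. Put $D_u\Phi(\beta)=\Phi(\beta+u)-\Phi(\beta)$. By Lemma A.3(a), $D_uD_v\Phi(\beta)$ is $x$-invariant whenever $x\perp u$ or $x\perp v$.

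Let $u\in\mathbb Re_i$ and $j\ne i$. We apply Lemma A.3(b) twice.

- If $v\in\mathbb Re_j$, every unit vector is orthogonal to $u$ or $v$. Hence $D_uD_v\Phi\equiv0$.
- If $v\in\mathbb R(e_i-e_j)$, the same holds for the triangular family $\{e_l:l\ne i\}\cup\{e_i+e_j\}$. Again $D_uD_v\Phi\equiv0$.

The periods of $D_u\Phi$ form a group, and the periods just found generate $\mathbb R^d$. So $D_uD_v\Phi\equiv0$ for all $v$ whenever $u$ lies on a coordinate axis. The periods of $D_v\Phi$ also form a group, so this holds for all $u$. Since $\Phi(0)=0$, the map $\Phi$ is additive.

Set $n_i=\log L_{e_i}$ and $Z(\beta)=\int e^{\beta\cdot n}d\pi$. For rational $\beta$, additivity gives
$$L_\beta=e^{\beta\cdot n}/Z(\beta). \tag{3}$$
In particular $Z$ is finite at rational points, and hence everywhere by convexity. The right side of (3) is therefore continuous in $\beta$ as an element of $L^1(\pi)$. Since $F$ is continuous, the law with this density satisfies (1) for every real $\beta$. By uniqueness, (3) holds for all $\beta$.

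*Step 2: Each move follows the label along $x$.* Fix $x$ and write $\nu_y=\nu_{x,y}$. By (3) and Lemma A.3(a), $u\cdot n$ is $x$-invariant for every $u\perp x$. Thus, almost everywhere, $n(s')-n(s)=\Delta x$ for a real number $\Delta=\Delta(s,s')$.

Choose $i$ with $x_i=1$ and put $N=n_i(s)$. Apply (1) at $\beta=te_i$ to the nonnegative function $e^{(\lambda-t)n_i}$. For all real $t$ and $\lambda$, we get
$$(1-F(t))\int e^{\lambda N+(\lambda-t)\Delta}d\nu_0+F(t)\int e^{\lambda N+(\lambda-t)\Delta}d\nu_1=\int e^{\lambda N}d\pi<\infty. \tag{4}$$
With $\lambda=0$ and $t\ge0$, this gives $\int e^{-t\Delta}d\nu_1\le1/F(0)$. Letting $t\to\infty$ shows that $\Delta\ge0$ under $\nu_1$. Likewise, letting $t\to-\infty$ shows that $\Delta\le0$ under $\nu_0$.

*Step 3: The link is logistic.* The learner is informative, so $n$ is not constant. By Lemma A.3(b), we may choose $x$ so that $\Delta\ne0$ with positive probability. Let $I_\Delta$ be the interval between 0 and $\Delta$, and for $t\ne\lambda$ define
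$$A_y(\lambda,t)=\int e^{\lambda N}\Big(\int_{I_\Delta}e^{(\lambda-t)r}\,dr\Big)d\nu_y .$$
These are finite by (4). Subtract the right side of (4) from the left and divide by $\lambda-t$. Using the signs found in Step 2, we obtain $F(t)A_1=(1-F(t))A_0$. Hence both $A_y$ are positive, and
$$G(t):=\frac{F(t)}{1-F(t)}=\frac{A_0(\lambda,t)}{A_1(\lambda,t)}. \tag{5}$$
Each $A_y$ is a positive mixture of exponentials in $t$, and so is log-convex in $t$.

For $\Delta<0$ and $\lambda>t$, the inner integral is $g(\lambda-t)$, where $g(\ell)=(1-e^{-\ell|\Delta|})/\ell$. The function $g$ decreases while $\ell g(\ell)$ increases. So for $\lambda>\max(t,0)$, the ratio $g(\lambda-t)/g(\lambda)$ lies between 1 and $\lambda/(\lambda-t)$, whatever the value of $\Delta$. It follows that $A_0(\lambda,t)/A_0(\lambda,0)\to1$ as $\lambda\to+\infty$. By (5),
$$\frac{G(0)}{G(t)}=\lim_{\lambda\to+\infty}\frac{A_1(\lambda,t)}{A_1(\lambda,0)} .$$
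A positive limit of log-convex functions is log-convex, so $\log G$ is concave.

As $\lambda\to-\infty$, the same argument gives $A_1(\lambda,t)/A_1(\lambda,0)\to1$. Then $G(t)/G(0)$ is the limit of $A_0(\lambda,t)/A_0(\lambda,0)$, so $\log G$ is convex. Therefore $\log G(t)=\alpha t+\alpha_0$, and $\alpha>0$ because $F$ is strictly increasing.

*Step 4: The moves lie on a grid.* Return to an arbitrary $x$. Set $\lambda=0$ in (4) and multiply by $1+e^{\alpha t+\alpha_0}$:
$$\int e^{-t\Delta}d\nu_0+e^{\alpha_0}\int e^{t(\alpha-\Delta)}d\nu_1=1+e^{\alpha_0}e^{\alpha t}\qquad(t\in\mathbb R).$$
Both sides are Laplace transforms of finite positive measures, so those measures are equal. The one on the right is supported on $\{0,\alpha\}$. Hence $\Delta\in\{0,-\alpha\}$ under $\nu_0$, and $\Delta\in\{0,\alpha\}$ under $\nu_1$.

The fractional parts of the coordinates of $n/\alpha$ are now $x$-invariant for every $x$, so they are constant. Replacing $n$ by $n/\alpha$ minus this constant gives parts 2 and 3. □

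### A.2 The Cost in RAM

Both upper bounds use the following estimate.

**Lemma A.4.** *Let $0<\gamma\le1$, $v\ge\gamma^2$ and $\theta\in[-2,2]$. If $z\in\gamma\mathbb Z\cap[-2,2]$ has probabilities proportional to $e^{-(z-\theta)^2/(2v)}$, then $\mathbf E(z-\theta)^2\le16v$.*

*Proof.* This is immediate if $v\ge1$. Otherwise, at least $\lfloor\sqrt v/\gamma\rfloor\ge\sqrt v/(2\gamma)$ of the points lie within $\sqrt v$ of $\theta$, and each has weight at least $e^{-1/2}$. Comparison with an integral gives $\sum_ze^{-(z-\theta)^2/(4v)}\le1+\sqrt{4\pi v}/\gamma$. Hence
$$\mathbf E\,e^{(z-\theta)^2/(4v)}\le2\sqrt e\,(1+\sqrt{4\pi})<e^4,$$
and Jensen's inequality completes the proof. □

In both lower bounds we restrict $S$ to the support of $\pi_0$ and apply Theorem 4.2, with $\alpha=1$ and $\alpha_0=0$. We write $Z(\beta)=\sum_s\pi_0(s)e^{\beta\cdot n(s)}$. The restricted chain is irreducible under the uniform design on the unit vectors, so $n(S)$ is connected by unit steps.

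**Proof of Theorem 5.1**

*Upper bound.* Let $L=\lceil\sqrt{17/\delta}\rceil$ and $\epsilon=L^{-2}$. Call a point of $\{-2L^2,\dots,2L^2\}^d$ *coarse* if all its coordinates are multiples of $L$. Let $\Omega_0$ consist of the points of this box with at most one coordinate that is not a multiple of $L$. This set is connected by unit steps, and $\Omega=\Omega_0+\{-1,0,1\}^d$ satisfies
$$|\Omega|\le3^d\,d\,(4L^2+1)(4L+1)^{d-1}=2^{O(d)}\delta^{-(d+1)/2}.$$

Apply Proposition 4.1 with $h(n)=e^{-\epsilon\|n\|^2/2}$ at coarse points and $h(n)=\kappa>0$ at the other points of $\Omega$. Use the readout $\epsilon n$. As $\kappa\to0$, its law converges uniformly over $\beta\in[-1,1]^d$ to a product of the laws in Lemma A.4, with $\gamma=1/L$, $v=\epsilon$ and $\theta=\beta_i$. For small enough $\kappa$, the squared error is at most $17\epsilon d\le\delta d$.

*Lower bound.* Draw $\beta$ uniformly from $Q=[-1,1]^d$, and then draw $s\sim\pi_\beta$. The posterior density on $Q$ is $p_s(\beta)\propto e^{\beta\cdot n(s)}/Z(\beta)$. It is log-concave because $\log Z$ is convex.

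Let $B_s$ be the ball of radius $r=\sqrt{8\delta d}$ around $\hat\beta(s)$. By Markov's inequality, $\mathbf{Pr}[\beta\notin B_s]\le1/8$. Call $s$ *good* if $p_s(B_s)\ge3/4$. Then $s$ is good with probability at least $1/2$, so the balls of good states cover at least $3/8$ of the volume of $Q$.

Suppose that $s,s'$ are good and that their readouts are $Dr$ apart, with $D\ge3$. The two balls are disjoint, and Theorem A.1 gives $p_s(B_{s'})\le3^{-D/2}$. Since $p_{s'}/p_s\propto e^{\beta\cdot(n(s')-n(s))}$,
$$3\le\frac{p_{s'}(B_{s'})}{p_{s'}(B_s)}\le e^{(D+2)r\|n(s')-n(s)\|}\cdot\frac43\cdot3^{-D/2}.$$
As $\log(9/4)+(D/2)\log3\ge\frac25(D+2)$, we conclude that
$$\|n(s')-n(s)\|\ge\frac{2}{5r}. \tag{6}$$

Take a maximal set of good states whose readouts are pairwise at least $3r$ apart, and let $M$ be its size. Balls of radius $4r$ around these readouts cover all the good balls. A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$, so
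$$M\ge\tfrac38(64\pi e\delta)^{-d/2}.$$
If $M=1$, then $\delta$ exceeds an absolute constant and there is nothing to prove.

Otherwise, by (6), the open balls of radius $1/(5r)$ around the $M$ points $n(s)$ are disjoint. Each contains at least $1/(5r)$ points of $n(S)$, because a path of unit steps leads from its center to another center. Thus $|S|\ge M/(5r)\ge2^{-O(d)}\delta^{-(d+1)/2}$. □

The next two lemmas describe the steady states available to a deterministic learner.

**Lemma A.5.** *For an informative, deterministic, design-free learner with finitely many states and link $\sigma$, the law $\pi_0$ is uniform on its support.*

*Proof.* Fix $x$ and a coordinate $i$ with $x_i=1$. If the example $(x,y)$ takes $s$ to $s'$, put $y'=y+n_i(s)-n_i(s')$. By Theorem 4.2, $y'\in\{0,1\}$, so $\Psi(s,y)=(s',y')$ maps $S\times\{0,1\}$ to itself. Equation (1) at $\beta=te_i$ reads
$$\sum_{(s,y)\text{ leading to }s'}\pi_0(s)\,e^{ty'}=\pi_0(s')(1+e^t).$$
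Compare the coefficients of $1$ and $e^t$. For every $(s',y')$, the weights $\pi_0(s)$ of its preimages under $\Psi$ sum to $\pi_0(s')>0$. So $\Psi$ is onto, and hence bijective. It follows that $\pi_0(s)=\pi_0(s')$ along every transition, and irreducibility finishes the proof. □

**Lemma A.6.** *If $S$ is finite and $n:S\to\mathbb Z^d$ has a thick image, then there is a deterministic design-free learner on $S$, for the link $\sigma$, with $\pi_\beta(s)\propto e^{\beta\cdot n(s)}$.*

*Proof.* Arrange each fiber of $n$ in a cycle, and mark one of its states as the gate. The update on $(x,y)$ has two stages. First, if the state is a gate and $n+(2y-1)x$ lies in the image, jump to the gate of that fiber. Second, advance one place around the current cycle.

The first stage preserves $\pi_\beta$ by (2). The second does so because $\pi_\beta$ is constant on fibers. After entering a fiber, the learner visits all of its states and ends at the gate. A thick set is connected under every triangular design, so the chain is irreducible. □

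**Proof of Theorem 5.2**

*Lower bound.* Theorem 5.1 gives $\Omega(d\log(1/\delta))$ for small $\delta$, so it remains to prove $\Omega(1/\delta)$.

Let $\mu_t$ be the steady state at $\beta=(t,\dots,t)$, and let $\psi(t)=\log Z(t,\dots,t)$. For $t\in[0,1]$, the average of the coordinates of $\hat\beta$ estimates $t$ with mean squared error at most $\delta$. Put $\theta=4\sqrt\delta$. For $0\le t\le1-\theta$, Markov's inequality shows that $\mu_t$ and $\mu_{t+\theta}$ are at total variation distance at least $1/2$. Pinsker's inequality then gives
$$\theta\big(\psi'(t+\theta)-\psi'(t)\big)=\mathrm{KL}(\mu_t\|\mu_{t+\theta})+\mathrm{KL}(\mu_{t+\theta}\|\mu_t)\ge1 .$$
By Lemma A.5, $\mu_0$ is uniform. With $J=\lfloor1/\theta\rfloor$, we obtain
$$\log|S|\ge\mathrm{KL}(\mu_1\|\mu_0)=\int_0^1t\,\psi''(t)\,dt\ge\sum_{j=0}^{J-1}j\theta\cdot\frac1\theta=\frac{J(J-1)}2=\Omega(1/\delta).$$

*Upper bound.* Let $L\ge2$ be an integer, $\epsilon=1/L$, and $H=CdL^2$ for a large absolute integer $C$. For integers $|a|\le2L$, define
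$$q(a)=\lfloor\epsilon a^2/2\rfloor\in[0,2L],\qquad m(a)=\lceil e^{2L-\epsilon a^2/2}\rceil .$$
A state consists of:

- an *anchor* $(i,\tau)$, with $i\in\{1,\dots,d\}$ and $\tau\in\{-1,1\}$;
- vectors $a\in\{-2L,\dots,2L\}^d$ and $u\in\{-1,0,1\}^d$;
- integers $r\in\{0,\dots,H\}$ and $c\in\{1,\dots,m(a_i)\}$.

This takes $O(d\log L+L)$ bits. Define
$$n=a+u+\tau\Big(r-\sum_{j\ne i}q(a_j)\Big)e_i .$$
As $r$ varies, $n-u$ runs along a segment of unit steps through $a$. The values of $n-u$ therefore form a connected set, and the image of $n$ is thick. Take the learner of Lemma A.6. With $z=\epsilon a\in[-2,2]^d$, use the readout
$$\hat\beta_i=z_i,\qquad\hat\beta_j=\tau z_iz_j\quad(j\ne i).$$

Fix $\beta\in[-1,1]^d$ and put $B=\|\beta\|_\infty$. Condition on the anchor and write $b=\tau\beta_i$. Under $\pi_\beta$, the $z_j$ are then independent. The weights of $z_i$ are proportional to $e^{-(z_i-\beta_i)^2/(2\epsilon)}$, up to factors in $[1,2]$. By Lemma A.4,
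$$\mathbf E(z_i-\beta_i)^2\le32\epsilon. \tag{7}$$
If $B\le\sqrt\epsilon$, then (7) gives $\mathbf Ez_i^2=O(\epsilon)$. Since $|\hat\beta_j|\le2|z_i|$, every coordinate has squared error $O(\epsilon)$, whatever the anchor.

Now let $B>\sqrt\epsilon$, and call the anchor *large* if $b\ge B/2$. For a large anchor and $j\ne i$, the weights of $z_j$ are proportional to
$$\exp\Big(-\frac{(z_j-\beta_j/b)^2}{2\epsilon/b}\Big),$$
up to factors in $[1,e]$. Since $|\beta_j/b|\le2$, Lemma A.4 gives $\mathbf E(z_j-\beta_j/b)^2\le16e\,\epsilon/b$. Combining this with (7) and the identity
$$\hat\beta_j-\beta_j=\tau(z_i-\beta_i)z_j+b\,(z_j-\beta_j/b)$$
again gives squared error $O(\epsilon)$ in every coordinate.

It remains to bound the probability that the anchor is not large. The total weight $\sum e^{\beta\cdot n}$ of an anchor is $\sum_{r=0}^He^{br}$ times a sum over $(a,u,c)$. The latter sum lies between 1 and $e^{C_0dL}$, where $C_0$ is absolute and does not depend on $C$. Some anchor has $b=B$, and so has weight at least $e^{BH}$. Since $B\ge1/L$, the probability in question is at most
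$$2d(H+1)\,e^{C_0dL-BH/2}\le2d(H+1)\,e^{(C_0-C/2)dL}\le\epsilon$$
for large enough $C$. On this event, each squared error is at most 25. The learner is therefore $O(1/L)$-accurate, and taking $L=\Theta(1/\delta)$ completes the proof. □
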